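# A Stochastic Start Is Enough: Policy Optimization with Peak-Gap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-both-worlds algorithms for Markov decision processes (MDPs) have $\sqrt T$ regret against adversarial losses and $\mathrm{polylog}(T)$ regret against stochastic ones. The fast rate requires the environment to stay nearly stochastic until the end. We show that it only has to start that way. We give a policy optimization algorithm with bandit feedback whose regret, on every loss sequence, is controlled by the largest gap each state-action pair has shown at any earlier time. Suppose the first $\tau$ episodes are stochastic with gaps $\Delta$, and an adaptive adversary chooses all the others. Without knowing $\tau$, the algorithm has regret $\widetilde O\big(H^3\frac T\tau\sum_{s,a}1/\Delta(s,a)\big)$ with high probability, where $H$ is the horizon. The regret is therefore polylogarithmic even if the last 99% of the episodes are adversarial. A lower bound matches this up to horizon and logarithmic factors. The upper bound extends to unknown transitions at a polynomial cost.

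## 1 Introduction

Dann, Wei and Zimmert (2023) showed that policy optimization, which runs one bandit algorithm on each state, achieves the best of both worlds in tabular MDPs. Under known transitions their regret is always $\widetilde O(\sqrt{H^3SAT})$. In a corrupted stochastic environment it is of order $U+\sqrt{U\mathcal C}$, where $U$ is a logarithmic sum of inverse gaps and $\mathcal C$ is the total corruption.

The quantity $\mathcal C$ records how much the environment deviates, but not when. Consider a system that is stationary for a while and then meets an adversary. Here $\mathcal C$ can be of order $T$, and the guarantee falls back to $\sqrt T$. This looks unavoidable, because the adversary can close every gap and then play a worst-case instance. We ask:

> How long must the environment be stochastic for the fast rate to hold?

The answer is that any constant fraction of the episodes at the start is enough. More generally, a gap that has been open once keeps its value after it closes. Different state-action pairs may show their gaps at different times, and no policy needs to remain optimal.

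The reason is easiest to see with two actions and full information. Once the second action trails by $D$, a good learner is ahead of it by about $D$, and can afford that much future regret against it. Known trade-offs then allow future regret of about $T/D$ against the first action. If the second action catches up, the learner moves to it early, so it is already ahead of both when they tie.

Our contribution is to carry this out for all states and actions at once, under bandit feedback, without knowing the gaps or when they peak. The algorithm has closed-form updates and uses no tests or restarts.

## 2 Related Work

Best-of-both-worlds guarantees for bandits begin with Bubeck and Slivkins (2012). The self-bounding analysis of Wei and Luo (2018) and Zimmert and Seldin (2021) gives bounds of the form $U+\sqrt{U\mathcal C}$. Ito (2021) shows that the square root is necessary when only the total corruption is constrained. For MDPs, such bounds are due to Jin and Luo (2020), Jin et al. (2021) and Dann et al. (2023). Ito et al. (2025) extend them to aggregate feedback, and Li et al. (2026a,b) add data-dependent refinements. None of these bounds improves on $\sqrt T$ when a constant fraction of the episodes is arbitrary.

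The closest earlier notion is the adversarial regime with a gap of Seldin and Slivkins (2014). It also uses cumulative losses, but requires one arm to keep its lead from some time onward. Their gap is a minimum over the future, whereas ours is a maximum over the past.

Unequal regret against different actions was studied by Even-Dar et al. (2008), Sani et al. (2014) and, for bandits, Lattimore (2015). There the favored action is given in advance. Our lower bound adapts Lattimore's argument. Negative regret pays for the delay in detecting an adversary in Bubeck and Slivkins (2012), Auer and Chiang (2016) and Lee et al. (2021). After detection, those methods return to a $\sqrt T$ algorithm.

We use several existing tools:

- dilated bonuses (Luo et al., 2021);
- upper occupancy measures (Jin et al., 2020);
- implicit exploration (Neu, 2015);
- the Prod update with one learning rate per action (Gaillard et al., 2014);
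- a floor on the weights, in the spirit of fixed share (Herbster and Warmuth, 1998) and regret matching$^+$ (Tammelin, 2014).

Worst-case rates have recently been sharpened (Li and Tsuchiya, 2026a,b; Zhang, 2026). We do not match their polynomial factors.

## 3 Notation and Setting

**Notation.** The symbol $\lesssim$ hides absolute constants. We write $[x]_+=\max\{x,0\}$ and $1/0=\infty$. For a kernel $P$, let $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$.

### 3.1 MDP setting

There are $T\ge2$ episodes, $A\ge2$ actions and $S$ non-terminal states. These states form layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_{H-1}$, followed by a terminal state at which all values are zero. The layer of $s$ is $h(s)$. A fixed kernel $P$ moves from each layer to the next.

For a function $f$ of state-action pairs, $Q^\pi(s,a;f)$ and $V^\pi(s;f)$ are the usual value functions of policy $\pi$ with loss $f$. Their minima over $\pi$ are $Q^\star$ and $V^\star$.

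In episode $t$ the learner runs a policy $\pi_t$ and observes its trajectory and the losses $\ell_t(s,a)\in[0,1]$ along it. Let $\mu_t(s)$ and $\mu_t(s,a)$ be its visit probabilities, and let $\mathbb I_t(s,a)$ indicate a visit. The law of $\ell_t$ may depend on the entire past. Given the past, $\ell_t$ is independent of the current trajectory.

Write $\mathbb E_t$ for expectation given the past, $\bar\ell_t=\mathbb E_t[\ell_t]$ and $L_t=\sum_{i\le t}\bar\ell_i$. The regret is the random variable

$$\mathcal R(\pi)=\sum_{t=1}^T\big(V^{\pi_t}(s_0;\bar\ell_t)-V^\pi(s_0;\bar\ell_t)\big).$$

Its expectation is the regret studied by Dann et al. (2023). Fix $\delta\in(0,1)$ and put $\iota=\ln(6SAT/\delta)>3$.

### 3.2 Known and unknown transitions

Under known transitions, set $\mathcal P_t=\{P\}$ and $\nu_t=0$.

Under unknown transitions, let $n_t(s,a)$ be the number of visits before episode $t$, or $1$ if there are none. Let $\widehat P_t$ be the empirical kernel, and let $\mathcal P_1$ contain all layered kernels. Obtain $\mathcal P_t$ from $\mathcal P_{t-1}$ by imposing, for each visited $(s,a)$,

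$$\Big|\sqrt{\widetilde P(s'|s,a)}-\sqrt{\widehat P_t(s'|s,a)}\Big|\le\sqrt{2\iota/n_t(s,a)}\quad\text{for all }s',$$

unless this would leave the set empty. These sets are nested, and each is a product over pairs $(s,a)$. Set $\nu_t(s,a)=\min\{1,16HS\iota/n_t(s,a)\}$.

In both cases, let $\underline P_t$ be the entrywise minimum over $\mathcal P_t$. Let $\overline\mu_t(s)$ and $\underline\mu_t(s)$ be the largest and smallest probability that $\pi_t$ visits $s$ under a kernel in $\mathcal P_t$. Put $\varepsilon_t(s)=1-\underline\mu_t(s)/\overline\mu_t(s)$, with $\varepsilon_t(s)=0$ if $\overline\mu_t(s)=0$.

### 3.3 Peak gaps and stochastic starts

For an arbitrary loss sequence, define the *cumulative gap* and the *peak gap*

$$G_t(s,a)=Q^\star(s,a;L_t)-V^\star(s;L_t),\qquad D_t(s,a)=\max_{i\le t}G_i(s,a).$$

The maximum is taken separately for each pair. The difficulty of state $s$ at time $t$ is the sum of inverse peak gaps with one action left out:

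$$\psi_t(s)=\min_{a^\circ}\sum_{a\ne a^\circ}\frac1{D_t(s,a)}.$$

It is non-increasing in $t$, whatever the adversary does.

The environment has a *stochastic start of length $\tau\ge1$* if $\bar\ell_t=\ell$ for $t\le\tau$, where $\ell$ has a unique optimal action $\pi^\star(s)$ at each state. We then write

$$\Delta(s,a)=Q^\star(s,a;\ell)-V^\star(s;\ell),\qquad C=\sum_{t>\tau}\|\bar\ell_t-\ell\|_\infty.$$

Nothing is assumed about the later episodes, and $C$ may be of order $T$.

## 4 Main Results and Techniques Overview

Let $N_m(s,a)=\sum_{t\le\min\{m,T\}}\mu_t(s,a)(1-\pi_t(a|s))$. This is the quantity that drives self-bounding analyses.

**Theorem 1.** *Under known transitions, with probability at least $1-\delta$, Algorithm 1 satisfies for all $\pi$*

$$\mathcal R(\pi)+\frac{V^\pi(s_0;D_T)}{64H}\lesssim\sum_s\min_{1\le m\le T}\Big\{H\iota\sum_a\sqrt{N_{2m}(s,a)}+H^3\iota^3\sum_{t=m}^{T-1}\psi_t(s)\Big\}+R_0,$$

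*where $R_0=H^4\iota+HSA\iota^2$.*

Each state pays the usual rate until a time of its own, and inverse peak gaps afterwards. The extra term on the left says that the learner keeps a fixed fraction of every policy's peak gaps as negative regret.

**Corollary 2.** *Suppose the transitions are known. On the event of Theorem 1:*

*(a) In every environment, $\max_\pi\mathcal R(\pi)\lesssim\iota\sqrt{H^3SAT}+R_0$.*

*(b) After a stochastic start of length $\tau$,*

$$\max_\pi\mathcal R(\pi)\lesssim H^3\iota^3\sum_s\sum_{a\ne\pi^\star(s)}\frac1{\Delta(s,a)}\Big(\iota+\frac{\min\{T,\,HC/\Delta(s,a)\}}{\tau}\Big)+R_0.$$

*Moreover, with $\delta=1/T$:*

*(c) Suppose that for some deterministic $\pi^\star$, positive $\Delta$ and $\mathcal C\ge0$,*

$$\mathbb E\,\mathcal R(\pi^\star)\ge\mathbb E\sum_{t,s}\sum_{a\ne\pi^\star(s)}\mu_t(s,a)\Delta(s,a)-\mathcal C.$$

*Then $\mathbb E\max_\pi\mathcal R(\pi)\lesssim U+\sqrt{U\mathcal C}+R_0$, where $U=\sum_s\sum_{a\ne\pi^\star(s)}H^2\iota^2/\Delta(s,a)$.*

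Parts (a) and (c) recover the Tsallis-entropy guarantees of Dann et al. (2023) up to logarithms. Part (b) is the new regime. It is polylogarithmic for $\tau=\Omega(T)$, and improves on $\sqrt T$ for $\tau=T^\gamma$ with any $\gamma>1/2$. Since $G_t(s,\cdot)$ depends only on the part of the MDP reachable from $s$, both $\tau$ and $C$ can be measured separately for each state on that part.

The maximum over time is essential for (b). After the start, the adversary can return $G_t$ to zero and hold it there.

**Theorem 3.** *Under unknown transitions, with probability at least $1-\delta$, Algorithm 1 satisfies for all $\pi$*

$$\mathcal R(\pi)+\frac{V^\pi(s_0;D_T)}{64H^2}\lesssim\sum_s\min_{1\le m\le T}\Big\{\iota\sum_a\sqrt{H^3S^2A\,N_{2m}(s,a)}+H^6S^2A\iota^5\sum_{t=m}^{T-1}\psi_t(s)\Big\}+H^2S^3A^2\iota^2.$$

Hence all of Corollary 2 holds under unknown transitions with additional $\mathrm{poly}(H,S,A,\iota)$ factors.

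The dependence on peak gaps cannot be improved, even if the learner is told $\tau$ and the first $\tau$ losses.

**Theorem 4.** *Let the transitions be known and independent of the actions, and let $\mu(s)$ be the probability of visiting $s$. Fix losses $\ell_1,\dots,\ell_\tau$ for which one deterministic policy $\pi^\star$ is optimal at every state in every episode. Put $n=T-\tau$. Suppose positive numbers $d(s,a)$, for $a\ne\pi^\star(s)$, satisfy*

$$D_\tau(s,a)\le d(s,a)\le\frac n{16},\qquad\sum_{a\ne\pi^\star(s)}\frac n{d(s,a)^2}\le\mu(s).$$

*Then for every algorithm there is an i.i.d. continuation with*

$$\max_\pi\mathbb E\,\mathcal R(\pi)\ge\frac n{1152}\sum_s\sum_{a\ne\pi^\star(s)}\frac1{d(s,a)}.$$

For a stochastic start, take $d=\tau\Delta$. The conditions hold when $\tau\le T/17$ and $\tau$ exceeds an instance-dependent multiple of $\sqrt T$. The lower bound is then $\Omega\big(\frac T\tau\sum1/\Delta\big)$, which matches the worst case of Corollary 2(b) over $C$ up to $H^3\iota^4$.

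A sharper analysis of the earlier algorithm would not give our guarantee.

**Proposition 5.** *Let $H=1$ and $A=2$. There is a constant $c>0$ with the following property for all large $T$. After a stochastic start of length $\lfloor cT\rfloor$ with gap $1$, an adaptive adversary can force expected regret $\Omega(\sqrt T)$ on the Tsallis-entropy algorithm of Dann et al. (2023).*

### 4.1 Keeping negative regret in reserve

Each action's weight has a floor. When an update would push the weight below the floor, we cut the update short and deposit the unused negative regret in a *reserve* $X_t(s,a)$. Exploration bonuses are deposited there too. The reserve never decreases, and the inverse learning rate is at least a $1/O(\iota)$ fraction of it.

We prove a two-sided statement: the learner's lead over any policy, in bonus-adjusted losses, is comparable to the total reserve along that policy. The lower side bounds the regret. The upper side shows that a gap cannot open unless the reserves grow.

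### 4.2 Learning rates and floors

Two obstacles remain. First, a gap at $(s,a)$ may be reflected only in the reserves of later states. We therefore add to $X_t(s,a)$ a $1/H$ fraction of the smallest total reserve downstream. Along any policy, this at most doubles the total.

Second, the action omitted in $\psi_t(s)$ may have a much larger learning rate than the others, and its stability cost must be charged to them. We make the floors proportional to the learning rates. An action with a dominant learning rate then always has constant weight. The total weight added by the floors telescopes to $O(\iota^2)$.

## 5 Algorithm

For a function $f$ of state-action pairs, write $\langle\pi_t,f\rangle(s)=\sum_a\pi_t(a|s)f(s,a)$. Arguments $(s,a)$ are omitted in entrywise formulas.

**Algorithm 1 (Policy optimization with reserves).** Set $\beta=500\iota$, $X_1\equiv2^{14}H^3\beta$ and $u_1\equiv0$. In each episode $t$:

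1. **Learning rates.** Compute $M_t(s)=\min_a\{X_t(s,a)+\underline P_tM_t(s,a)\}$ backwards over the layers. Set
$$w_t=\frac1\beta\Big(X_t+\frac1H\underline P_tM_t\Big),\qquad\eta_t=\frac1{w_t}.$$

2. **Policy.** Set $\sigma_t(s)=\sum_a\eta_t(s,a)$, the floor $\rho_t(s,a)=\eta_t(s,a)/\sigma_t(s)$, and the weight $y_t=\rho_t+u_t$. Play
$$\pi_t(a|s)\propto\eta_t(s,a)\,y_t(s,a).$$

3. **Estimator.** Let $Z_{t,h}$ be the observed total loss from layer $h$ onward. Set
$$\gamma_t(s,a)=4H\Big(\eta_t(s,a)+\pi_t(a|s)\max_{a'}\eta_t(s,a')\Big)+\frac1T,$$
$$\widetilde\mu_t(s,a)=\overline\mu_t(s)\pi_t(a|s)+\gamma_t(s,a),\qquad\widehat Q_t(s,a)=\frac{\mathbb I_t(s,a)Z_{t,h(s)}}{\widetilde\mu_t(s,a)}.$$

4. **Bonus.** With $\omega_t=\gamma_t/\widetilde\mu_t$ and $x_t(s,a)=H\varepsilon_t(s)(1-\pi_t(a|s))$, set
$$\xi_t(s,a)=\sum_{a'\ne a}\pi_t(a'|s)\big(\omega_t(s,a)+\omega_t(s,a')\big),\qquad\chi_t=\min\{x_t,\ t\eta_tx_t^2\},$$
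$$g_t=24(H\xi_t+\chi_t+H\nu_t),\qquad B_t=g_t+\Big(1+\frac1H\Big)\max_{\widetilde P\in\mathcal P_t}\widetilde P\bar B_t,\qquad\bar B_t=\langle\pi_t,B_t\rangle.$$

5. **Update.** Form the estimated instantaneous regret and the part of it cut off by the floor:
$$r_t=\langle\pi_t,\widehat Q_t-B_t\rangle-(\widehat Q_t-B_t),\qquad k_t=\big[-r_t-w_tu_t/y_t\big]_+.$$
With $b_t=g_t+(B_t+\bar B_t)/H$, set
$$u_{t+1}=[u_t+\eta_ty_tr_t]_+=u_t+\eta_ty_t(r_t+k_t),\qquad X_{t+1}=X_t+b_t+k_t.$$

The term $\xi_t$ covers the bias and variance of the estimator. The terms $\chi_t$ and $\nu_t$ cover uncertainty about $P$ and vanish under known transitions. In that case an episode takes $O(S^2A)$ operations.

## 6 Sketch of Regret Analysis

Put $(\alpha,J)=(1,0)$ under known transitions and $(\alpha,J)=(H,HS^2A\iota^2)$ otherwise. Appendix B defines an event $\mathcal E$ of probability at least $1-\delta$. The following four lemmas are proved in Appendices C–F.

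The first charges the stability cost of a state to all but one of its actions. Let $\phi_t(s)=\sum_a\eta_t(s,a)(1-\pi_t(a|s))$.

**Lemma 6.** *For all $t\le T+1$ and $s$, we have $\sum_ay_t(s,a)\le9\beta\iota$. For every $a^\circ$, we have $\phi_t(s)\lesssim\iota^2\sum_{a\ne a^\circ}\eta_t(s,a)$.*

The second is the two-sided statement of Section 4.1. Define the learner's bonus-adjusted value

$$F_t(s)=\sum_{i\le t}\Big(V^{\pi_i}(s;\bar\ell_i)-\big(1+\tfrac1{2H}\big)\bar B_i(s)\Big).$$

**Lemma 7.** *On $\mathcal E$, for all $t\le T$, $\pi$, $s$ and $a$,*

$$\tfrac1{16}Q^\pi(s,a;X_{t+1})-\tfrac18(H-h(s))X_1\ \le\ Q^\pi(s,a;L_t)-F_t(s)\ \le\ 3\alpha\,Q^\pi(s,a;X_{t+1}).$$

Consequently, the learning rates reflect every past gap.

**Lemma 8.** *On $\mathcal E$, for all $t\le T$, $s$ and $a$,*

$$D_t(s,a)\le4\alpha\,Q^\star(s,a;X_{t+1})\lesssim\alpha^2H\iota\,w_{t+1}(s,a).$$

Lemmas 6 and 8 together bound the bonus that the learner collects.

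**Lemma 9.** *On $\mathcal E$,*

$$\sum_t\bar B_t(s_0)\lesssim\sum_s\min_{1\le m\le T}\Big\{H(\iota+\sqrt J)\sum_a\sqrt{N_{2m}(s,a)}+\alpha^2H^3\iota^3(1+J)\sum_{t=m}^{T-1}\psi_t(s)\Big\}+HSA(\iota^2+J).$$

**Final regret bounds.** Average the left inequality of Lemma 7 over $a\sim\pi(\cdot|s_0)$. By the definition of $F_T$,

$$\mathcal R(\pi)+\tfrac1{16}V^\pi(s_0;X_{T+1})\le\tfrac32\sum_t\bar B_t(s_0)+\tfrac18HX_1.$$

Lemma 8 gives $D_T\le4\alpha Q^\pi(\cdot\,;X_{T+1})$. Summing over the $H$ layers gives $V^\pi(s_0;D_T)\le4\alpha HV^\pi(s_0;X_{T+1})$. Now Lemma 9, $HX_1\lesssim H^4\iota$ and $H\le S$ prove Theorems 1 and 3. Corollary 2 is proved in Appendix G, and the lower bounds in Appendix H.

## 7 Conclusion

The fast rate for policy optimization does not require the stochastic regime to last. It suffices that each gap has been open at some earlier time, and a stochastic start of length $\tau$ costs a factor $T/\tau$. The factor $H^3\iota^4$ between our upper and lower bounds remains open, as does the right polynomial under unknown transitions. Proposition 5 uses an adaptive adversary, and we do not know whether it holds for oblivious ones.

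# Appendices

We omit the time, state or action when it is fixed.

## A Basic Bounds

The bounds in this section hold on every sample path.

Since $\xi\le2$, $\chi\le H$ and $\nu\le1$, we have $g\le96H$. Hence $0\le B\le(e-1)96H^2\le200H^2$ and $b\le500H$.

Write $r(a)=\hat r(a)+B(a)-\bar B$, where

$$\hat r(a)=\sum_{a'\ne a}\pi(a')\big(\widehat Q(a')-\widehat Q(a)\big).$$

Since $\gamma\ge1/T$, we have $k\le|r|\le HT+200H^2$. Thus $X_1\le X_t\le T^2X_1$ for $t\le T+1$. Both $X_t$ and $\underline P_t$ are non-decreasing in $t$, so $M_t$ is too. Also $M_t\le H\max X_t$. Therefore

$$w_{t+1}\ge w_t+\frac{b_t+k_t}\beta,\qquad2^{14}H^3\le w_t\le2T^2\cdot2^{14}H^3.\tag{1}$$

In particular, over the whole run each of $\ln\eta_t(s,a)$ and $\ln\sigma_t(s)$ decreases by at most $\ln(2T^2)\le2\iota$.

At most one action at a given state has $\widehat Q\ne0$. If it is $a$, then $|\hat r(a)|\le H/\gamma(a)$. If it is $a'\ne a$, then $|\hat r(a)|\le H\pi(a')/\gamma(a')$. Both bounds are at most $1/(4\eta(a))$. Also $\eta|B-\bar B|\le200/2^{14}<1/4$. So

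$$q_t:=\eta_tr_t\in[-\tfrac12,\tfrac12].\tag{2}$$

## B Concentration Bounds

Let $\mathcal E$ be the event that the following statements hold. The last two are needed only under unknown transitions.

**(E1)** For every pair $(s,a)$ and every interval $I\subseteq\{1,\dots,T\}$,

$$\sum_Iq_t\le\sum_I\big(\mathbb E_tq_t+\mathbb E_tq_t^2\big)+2\iota,\qquad\sum_I\mathbb E_tq_t\le\sum_I\big(q_t-q_t^2+4\mathbb E_tq_t^2\big)+2\iota.$$

**(E2)** The true kernel satisfies all constraints of Section 3.2 for $t\le T+1$.

**(E3)** For every pair, $\sum_t\mu_t(s,a)/n_t(s,a)\le2(2+\ln T)+2\iota$.

Each statement fails with probability at most $\delta/3$.

For (E1), if $z_t\le1$ then $\mathbb E_te^{z_t}\le\exp(\mathbb E_tz_t+\mathbb E_tz_t^2)$. By Markov's inequality, $\sum_I(z_t-\mathbb E_tz_t-\mathbb E_tz_t^2)\le2\iota$ except with probability $e^{-2\iota}$. Apply this to $z=q$ and to $z=q^2-q$, for which $z^2\le\frac94q^2$. Take a union bound over at most $2SAT^2$ events.

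For (E2), the empirical mean $\hat p$ of $n$ Bernoulli$(p)$ samples satisfies $\Pr(n\,\mathrm{kl}(\hat p,p)>2\iota)\le2e^{-2\iota}$ by Chernoff's bound. Also $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. Take a union bound over $(s,a,s',n)$.

For (E3), let $z_t=\mathbb I_t(s,a)/n_t(s,a)\in[0,1]$, so that $\sum_tz_t\le2+\ln T$. Since $\mathbb E_te^{-z_t}\le e^{-\mathbb E_tz_t/2}$, we have $\sum_t\mathbb E_tz_t\le2\sum_tz_t+2\iota$ except with probability $e^{-\iota}$. Take a union bound over pairs.

**Lemma 10.** *On $\mathcal E$, for all $t\le T+1$, $s$ and $a$,*

$$\sum_{s'}\Big[P(s'|s,a)-\big(1+\tfrac1H\big)\underline P_t(s'|s,a)\Big]_+\le\nu_t(s,a),\qquad\sum_{i=1}^T\overline\mu_i(s)\varepsilon_i(s)^2\lesssim J.$$

*Proof.* Both left sides vanish under known transitions. Otherwise, (E2) gives $|\sqrt{\widetilde P}-\sqrt P|\le\sqrt{8\iota/n_t}$ entrywise for every $\widetilde P\in\mathcal P_t$. Thus $P\le(1+\frac1H)\underline P_t+16H\iota/n_t$. The first claim follows, since its left side is also at most $1$.

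For the second claim, let $\mathrm{hel}(p,p')=\|\sqrt p-\sqrt{p'}\|_2$ and fix $\widetilde P\in\mathcal P_t$. Let $\mathbb Q_h$ be the trajectory law of $\pi_t$ when layers before $h$ use $P$ and the others use $\widetilde P$. Then

$$\mathrm{hel}^2(\mathbb Q_h,\mathbb Q_{h+1})=\sum_{s'\in\mathcal S_h}\sum_a\mu_t(s',a)\,\mathrm{hel}^2\big(P(\cdot|s',a),\widetilde P(\cdot|s',a)\big).$$

The triangle and Cauchy–Schwarz inequalities give

$$\mathrm{hel}^2(\mathbb Q_0,\mathbb Q_H)\le8HS\iota\sum_{s',a}\frac{\mu_t(s',a)}{n_t(s',a)}.$$

The square roots of the probabilities of any event under $\mathbb Q_0$ and $\mathbb Q_H$ differ by at most $\mathrm{hel}(\mathbb Q_0,\mathbb Q_H)$. Apply this to the event of visiting $s$, for the kernels attaining $\overline\mu_t(s)$ and $\underline\mu_t(s)$. Finally use $\overline\mu\varepsilon^2\le4(\sqrt{\overline\mu}-\sqrt{\underline\mu})^2$, sum over $t$, and apply (E3). ∎

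## C Analysis of the Weights (Lemma 6)

Fix a state. Since $\sum_a\pi_t(a)r_t(a)=0$ and $\pi_t\propto\eta_ty_t$,

$$\sum_a\big(u_{t+1}(a)-u_t(a)\big)=\sum_a\eta_t(a)y_t(a)k_t(a).$$

If $k_t(a)>0$, then $u_t<y_t|q_t|\le y_t/2$ at that action, so $y_t\le2\rho_t$. By (1) and $\eta_tk_t\le1/2$, we have $\eta_t-\eta_{t+1}\ge\eta_t^2k_t/(2\beta)$. The displayed increase is therefore at most

$$\frac2{\sigma_t}\sum_a\eta_t(a)^2k_t(a)\le4\beta\,\frac{\sigma_t-\sigma_{t+1}}{\sigma_t}\le4\beta\ln\frac{\sigma_t}{\sigma_{t+1}}.$$

Summing over time gives $\sum_ay_t(a)\le1+8\beta\iota\le9\beta\iota$.

For the second claim, only the term $\eta(a^\circ)(1-\pi(a^\circ))$ of $\phi$ needs a bound. If $\rho(a^\circ)\le1/2$, then $\eta(a^\circ)\le\sum_{a\ne a^\circ}\eta(a)$. Otherwise $y(a^\circ)\ge1/2$, and

$$\eta(a^\circ)(1-\pi(a^\circ))\le\frac{\sum_{a\ne a^\circ}\eta(a)y(a)}{y(a^\circ)}\le18\beta\iota\sum_{a\ne a^\circ}\eta(a).\qquad∎$$

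## D Analysis of the Reserve (Lemma 7)

**Step 1: deposits track the local regret.** Fix $(s,a)$ and let $\bar q_t=q_t+\eta_tk_t=\max\{q_t,-u_t/y_t\}$. Then $|\bar q_t|\le|q_t|\le1/2$, so

$$q_t-q_t^2+\eta_tk_t\le\ln(1+\bar q_t)\le q_t+\eta_tk_t.\tag{3}$$

We have $y_t(1+\bar q_t)=\rho_t+u_{t+1}$ and $y_{t+1}=\rho_{t+1}+u_{t+1}$. Their logarithms differ by at most $|\ln(\rho_{t+1}/\rho_t)|$. By Appendix A, these differences sum to at most $4\iota$.

By (1) and Lemma 6, $1/(2AT^2)\le y_t\le9\beta\iota$. So the range of $\ln y_t$ is at most $\ln(2AT^2)+\ln(4500\iota^2)\le6\iota$. Telescoping gives $|\sum_I\ln(1+\bar q_t)|\le10\iota$ for every interval $I$. With (3) and (E1), this yields

$$\Big|\sum_{i\in I}\eta_i(\mathbb E_ir_i+k_i)\Big|\le12\iota+4\sum_{i\in I}\eta_i^2\,\mathbb E_ir_i^2.$$

Apply this to $I=\{j,\dots,t\}$, multiply by $w_j-w_{j-1}\ge0$ (with $w_0=0$), and sum over $j\le t$:

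$$\Big|\sum_{i\le t}(\mathbb E_ir_i+k_i)\Big|\le12\iota w_t+4\sum_{i\le t}\eta_i\,\mathbb E_ir_i^2.\tag{4}$$

**Step 2: the bonus covers bias and variance.** Fix an episode $t$ with $P\in\mathcal P_t$ and a state $s$. Write $Q(a)=Q^{\pi_t}(s,a;\bar\ell_t)$ and $\mathrm{Adv}_t(a)=Q(a)-V^{\pi_t}(s;\bar\ell_t)$. Note that $|\mathrm{Adv}_t(a)|\le H(1-\pi(a))$.

Let $\theta=\mu_t(s)/\overline\mu_t(s)\in[1-\varepsilon,1]$, with $\theta=1$ if $\overline\mu_t(s)=0$. Then $\mathbb E_t\widehat Q(a)=\theta(1-\omega(a))Q(a)$. Substituting in $\hat r$ gives

$$|\mathbb E_t\hat r+\mathrm{Adv}_t|\le H\xi+x\le H\xi+\chi+w_t/t.\tag{5}$$

The last step holds because $\chi=x$ whenever $x>w_t/t$.

Next, $\mathbb E_t\widehat Q(a)^2\le H^2/\widetilde\mu(a)$. Also $\eta(a)\le\gamma(a)/(4H)$ and $\eta(a)\pi(a')\le\gamma(a')/(4H)$. Hence

$$\eta(a)\mathbb E_t\hat r(a)^2\le H^2\eta(a)\Big(\frac{(1-\pi(a))^2}{\widetilde\mu(a)}+\sum_{a'\ne a}\frac{\pi(a')^2}{\widetilde\mu(a')}\Big)\le\frac H4\xi(a).$$

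Using $(B-\bar B)^2\le200H^2(B+\bar B)$ and (1), we obtain

$$4\eta\,\mathbb E_tr^2\le8\eta\,\mathbb E_t\hat r^2+8\eta(B-\bar B)^2\le2H\xi+\frac{B+\bar B}{8H}.\tag{6}$$

We have $3H\xi+\chi+(B+\bar B)/(8H)\le b/8$, $\sum_{i\le t}w_i/i\le\iota w_t$ and $13\iota\le\beta/32$. So (4)–(6) give

$$\Big|\sum_{i\le t}\big(\mathrm{Adv}_i-B_i+\bar B_i-k_i\big)\Big|\le\frac\beta{32}w_t+\frac18\sum_{i\le t}b_i.\tag{7}$$

**Step 3: from pairs to policies.** Let $\Gamma_t(s,a)=L_t(s,a)+PF_t(s,a)-F_t(s)$. By the Bellman equation,

$$\Gamma_t=\sum_{i\le t}\big(\mathrm{Adv}_i-B_i+\bar B_i+b_i'\big),\qquad b':=B+\frac{\bar B}{2H}-\Big(1+\frac1{2H}\Big)P\bar B.$$

The definition of $B$ gives $(1+\frac1H)P\bar B\le B-g$. Thus

$$b'\ge\frac{2H+1}{2H+2}\,g+\frac B{2H+2}+\frac{\bar B}{2H}\ge\frac b4.$$

Under known transitions the first inequality is an equality, so $b'\le b$. In general $b'\le B+\bar B\le Hb$. Hence $b/4\le b'\le\alpha b$ in both cases. Since $X_{t+1}-X_1=\sum_{i\le t}(b_i+k_i)$, inequality (7) implies

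$$\frac{X_{t+1}-X_1}8-\frac\beta{32}w_{t+1}\le\Gamma_t\le2\alpha X_{t+1}+\frac\beta{32}w_{t+1}.\tag{8}$$

Drop the index $t+1$ from $X$, $M$, $w$ and $\underline P$. Since $\underline P\le P$, backward induction gives $M\le V^\pi(\cdot\,;X)$ for every $\pi$. Each of the at most $H$ layers therefore contributes at most $Q^\pi(s,a;X)$ to $Q^\pi(s,a;\underline PM)$. It follows that

$$Q^\pi(s,a;\beta w)\le2Q^\pi(s,a;X).$$

Finally, telescoping gives $Q^\pi(s,a;\Gamma_t)=Q^\pi(s,a;L_t)-F_t(s)$. Applying the monotone linear map $Q^\pi(s,a;\cdot)$ to (8) proves the lemma. ∎

## E From Gaps to Learning Rates (Lemma 8)

Write $X,M,w,\underline P,\nu$ for their values at time $t+1$. Let $Q=Q^\star(\cdot\,;X)$ and $V=V^\star(\cdot\,;X)$. The two sides of Lemma 7 give

$$Q^\star(s,a;L_t)-F_t(s)\le3\alpha Q(s,a),\qquad V^\star(s;L_t)-F_t(s)\ge-(H-h(s))X_1\ge-Q(s,a).$$

Subtracting gives $G_t\le4\alpha Q$. The reserves are non-decreasing in time, so $D_t\le4\alpha Q$ as well.

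Under known transitions, $Q=X+PM\le H\beta w$, which finishes the proof.

Under unknown transitions, the left inequality of Lemma 7 and $-F_t\le300H^2t$ give $\max V\lesssim H^2t+HX_1$. Since $\nu_i$ is non-increasing in $i$ and $b_i\ge H\nu_i$, we have $X\ge X_1+Ht\nu$. Thus $\nu\max V\lesssim HX$ entrywise. By Lemma 10, for an absolute constant $c$,

$$Q=X+PV\le X+\nu\max V+\big(1+\tfrac1H\big)\underline PV\le cHX+\big(1+\tfrac1H\big)\underline PV.$$

Backward induction now gives

$$Q(s,a)\le cH\big(1+\tfrac1H\big)^{H-1-h(s)}(X+\underline PM)(s,a)\le ecH^2\beta\,w(s,a).$$

Since $\alpha=H$ in this case, the lemma follows. ∎

## F Bounding the Bonus (Lemma 9)

The set $\mathcal P_t$ is a product, so one kernel attains all maxima in the definition of $B_t$. Unrolling the recursion gives

$$\bar B_t(s_0)\le e\sum_{s,a}\overline\mu_t(s)\pi_t(a|s)g_t(s,a).$$

We bound the three parts of $g_t$, using the elementary inequality

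$$\overline\mu\le2\underline\mu+\overline\mu\varepsilon^2\le2\mu+\overline\mu\varepsilon^2.\tag{9}$$

The $\nu$ part is zero under known transitions. Otherwise, by (9), (E3) and Lemma 10, its total is $O(H(HS^2A\iota^2+SJ))=O(HSJ)$.

For the other two parts, fix $s$. Let $v=\sum_a\pi(a)(1-\pi(a))\le1$. For every $a'$ we have $v\le2(1-\pi(a'))$, so $v\max_a\eta(a)\le2\phi$. By symmetry of $\xi$,

$$H\overline\mu\sum_a\pi\xi=2H\sum_a\overline\mu\pi(1-\pi)\omega\le2H\sum_a(1-\pi)\gamma\le24H^2\phi+\frac{2HA}T.\tag{10}$$

By the definition of $\chi$,

$$\overline\mu\sum_a\pi\chi\le\min\big\{H\overline\mu\varepsilon v,\ H^2\overline\mu\varepsilon^2\,t\phi\big\}.\tag{11}$$

The last term of (10) contributes $2HA$ over all episodes. Fix $m$ and split the remaining terms at time $2m$.

**Episodes $t\le2m$.** Fix $a$ and let

$$z_t=\frac{\eta_t^2(1-\pi_t)}{\overline\mu_t\pi_t+4H\eta_t}.$$

Since $\gamma_t\ge4H\eta_t$ and $b_t\ge H(1-\pi_t)\omega_t$, inequality (1) gives $w_{t+1}/w_t\ge1+H^2z_t/\beta$. Also $H^2z_t/\beta\le1$. Taking logarithms and telescoping gives $\sum_tz_t\lesssim\iota^2/H^2$.

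Let $\Phi(a)=\sum_t\eta_t(1-\pi_t)$ and $\overline N(a)=\sum_t\overline\mu_t\pi_t(1-\pi_t)$, both summed over $t\le\min\{2m,T\}$. Cauchy–Schwarz gives

$$\Phi(a)^2\le\Big(\sum_tz_t\Big)\big(\overline N(a)+4H\Phi(a)\big),\qquad\text{so}\qquad H^2\Phi(a)\lesssim H\iota\sqrt{\overline N(a)}+H\iota^2.$$

This bounds (10). For (11), Cauchy–Schwarz and Lemma 10 give, over the same episodes,

$$H\sum_t\overline\mu_t\varepsilon_tv_t\lesssim H\sqrt J\sum_a\sqrt{\overline N(a)}.$$

By (9), $\overline N(a)\lesssim N_{2m}(s,a)+J$. These episodes therefore contribute

$$O\Big(H(\iota+\sqrt J)\sum_a\sqrt{N_{2m}(s,a)}+HA(\iota^2+J)\Big).$$

**Episodes $t>2m$.** Apply Lemma 6 with the action $a^\circ$ that attains $\psi_{t-1}(s)$, and then Lemma 8. This gives

$$\phi_t(s)\lesssim\alpha^2H\iota^3\,\psi_{t-1}(s).$$

Put $\Psi=\sum_{i=m}^{T-1}\psi_i(s)$. The terms (10) sum to $O(\alpha^2H^3\iota^3\Psi)$. Since $\psi$ is non-increasing, $t\psi_{t-1}\le2(t-m)\psi_{t-1}\le2\Psi$. By Lemma 10, the terms (11) then sum to $O(\alpha^2H^3\iota^3J\Psi)$.

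The argument holds on $\mathcal E$ for all $m$ at once. Minimizing over $m$ at each state and summing over states proves the lemma. ∎

## G Regret Bounds in Each Regime (Corollary 2)

**(a)** Take $m=T$ at every state. Since $\sum_{s,a}N_T(s,a)\le HT$, Cauchy–Schwarz gives $\sum_{s,a}\sqrt{N_T(s,a)}\le\sqrt{HSAT}$.

**(b)** Take $m=1$ and $a^\circ=\pi^\star(s)$. The terms with $N_2\le2$ are absorbed by $R_0$. The stochastic start gives $D_t\ge\min\{t,\tau\}\Delta$. Also $\|L_t-t\ell\|_\infty\le C$, so $G_t\ge t\Delta-2HC$. Hence $D_t\ge t\Delta/2$ for $t\ge4HC/\Delta$. For each suboptimal pair, therefore,

$$\sum_{t=1}^T\frac1{D_t}\le\sum_{t=1}^T\frac2{t\Delta}+\frac{\min\{T,4HC/\Delta\}}{\tau\Delta}.$$

**(c)** Take $m=T$. Let $W=\sum_{t,s}\sum_{a\ne\pi^\star(s)}\mu_t(s,a)\Delta(s,a)$. Since $N_T(s,\pi^\star(s))\le\sum_t\sum_{a\ne\pi^\star(s)}\mu_t(s,a)$,

$$H\iota\sum_{s,a}\sqrt{N_T(s,a)}\le2H\iota\sum_s\sum_{a\ne\pi^\star(s)}\sqrt{\sum_t\mu_t(s,a)}\le2\sqrt{UW}.$$

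Let $R=\mathbb E\max_\pi\mathcal R(\pi)$. The complement of $\mathcal E$ contributes at most $H$ to $R$, and $\mathbb EW\le R+\mathcal C$ by assumption. Jensen's inequality gives $R\lesssim\sqrt{U(R+\mathcal C)}+R_0$. Solving for $R$ proves the claim. ∎

## H Lower Bounds (Theorem 4, Proposition 5)

*Proof of Theorem 4.* For $a\ne\pi^\star(s)$, put

$$\epsilon(s,a)=\frac{4d(s,a)}n\le\frac14,\qquad p(s,a)=\frac n{1152\,\mu(s)d(s,a)^2}.$$

Independently at each state, draw $j_s=a$ with probability $p(s,a)$, and $j_s=\pi^\star(s)$ otherwise. By assumption, the latter has probability at least $1/2$.

After episode $\tau$, use independent Bernoulli losses. The mean at $\pi^\star(s)$ is $1/2$. At any other action $a$, the mean is $1/2-\epsilon(s,a)$ if $a=j_s$, and $1/2+\epsilon(s,a)$ if not. The comparator is the policy $s\mapsto j_s$.

Transitions do not depend on actions, so regret is a sum over states. In the first $\tau$ episodes, the regret at $s$ is at least $-\mu(s)D_\tau(s,j_s)$.

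Fix a suboptimal pair $(s,a)$ and let $Y=\sum_{t>\tau}\mu_t(s,a)\in[0,n\mu]$. Let $\mathbb E_0$ and $\mathbb E_1$ condition on $j_s=\pi^\star(s)$ and $j_s=a$, respectively. The regret averaged over $j$ is at least the sum, over suboptimal pairs, of

$$\tfrac12\epsilon\,\mathbb E_0Y+p\big(\epsilon(n\mu-\mathbb E_1Y)-\mu d\big).\tag{12}$$

If $\mathbb E_0Y>1/(72\epsilon^2)$, then (12) is at least $1/(144\epsilon)-p\mu d=n/(1152d)$.

Otherwise, compare the two joint laws of the history and $(j_{s'})_{s'\ne s}$. By the chain rule, their relative entropy is

$$\mathbb E_0Y\cdot\mathrm{kl}\big(\tfrac12+\epsilon,\tfrac12-\epsilon\big)\le9\epsilon^2\,\mathbb E_0Y\le\tfrac18.$$

Pinsker's inequality gives $\mathbb E_1Y\le\mathbb E_0Y+n\mu/4$. Also $\mathbb E_0Y\le n^2/(1152d^2)\le n\mu/4$. So (12) is at least $p(\epsilon n\mu/2-\mu d)=p\mu d=n/(1152d)$.

Sum over pairs, and choose a value of $j$ whose regret is at least the average. ∎

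*Proof of Proposition 5.* When $H=1$, the bonuses of Dann et al. (2023) are equal for both actions and do not affect the policy. Their algorithm then plays the distribution $p_t$ determined by

$$p_t(2)^{-1/2}-p_t(1)^{-1/2}=\lambda_t\widehat G_t.$$

The learning rate $\lambda_t$ is deterministic and non-increasing, with $2\sqrt t\le1/\lambda_t\lesssim\sqrt t$. The variable $\widehat G_t$ is the estimated cumulative loss of action 2 minus that of action 1 before episode $t$. The estimator is the importance-weighted loss times a deterministic factor in $[1/2,1]$.

Let $\tau=\lfloor cT\rfloor$ with $c<1/26$. We bound the regret against action 1 over three phases.

*First phase.* Use losses $(0,1)$ for $\tau$ episodes. The regret is non-negative, and $\mathbb E\widehat G_{\tau+1}\le\tau$.

*Second phase.* For $12\tau$ episodes, use $(1,0)$ if $\widehat G_t>0$ and $(0,0)$ otherwise. While $\widehat G_t>0$, action 1 has probability at least $1/2$, and each play of it lowers $\widehat G$ by at least $1/2$. If this rule ran indefinitely, the expected time to reach $\widehat G\le0$ would be at most $2(2\tau+1)\le6\tau$. So $\widehat G\le0$ at the end of the phase with probability at least $1/2$.

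While $\widehat G_t>0$, the learner gains $p_t(2)\le2p_t(1)(1+\lambda_{13\tau}\widehat G_t)^{-2}$ per episode. The values of $\widehat G_t$ at these plays of action 1 are positive and at least $1/2$ apart. The expected gain is therefore at most

$$2\sum_{j\ge0}\big(1+\lambda_{13\tau}j/2\big)^{-2}\lesssim\sqrt\tau.$$

*Third phase.* Use $(0,0)$ until time $T/2$, and $(0,1)$ afterwards. The regret of this phase is non-negative. After time $T/2$, as long as $\widehat G_t\le\sqrt T$, we have $\lambda_t\widehat G_t\le1$. This implies $p_t(2)\ge(1+\sqrt2)^{-2}\ge1/6$, so $\widehat G$ rises by at most $6$ per episode. If the phase starts with $\widehat G\le0$, its regret is thus at least $\lfloor\sqrt T/6\rfloor/6$.

The total expected regret is at least $\lfloor\sqrt T/6\rfloor/12-O(\sqrt{cT})$, which is $\Omega(\sqrt T)$ for small enough $c$. ∎
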